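# Separable functions with one convex sublevel set: hidden convexity and optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study functions composed of inner functions of disjoint blocks of variables in normed spaces, assuming that a single sublevel set is convex. If the outer function is nondecreasing, the interior of this set is described by convex rescalings of the inner functions and a convex set of their values. For sums of at least three continuous nonconstant summands, we characterize convexity of the strict sublevel set at any level strictly between the infimum and the supremum. This is a one-level form of the Debreu–Koopmans theorem. Continuity of the summands is automatic near a boundary point whose nonzero normals involve every block, provided the set has interior points. At points of such a level where at least two summands are not minimal, we obtain the classical Kuhn–Tucker rule under the Slater condition, with no Lipschitz or nondegeneracy assumption.

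**Key words:** Convex sublevel sets; Separable functions; Convexity index; Star subdifferentials; Optimality conditions

## 1 Introduction

Khanh, Quyen and Yao [12] observed that the normal-cone optimality conditions of quasiconvex programming use the convexity of only one sublevel set of each function, the one at the point being tested. Two questions follow. Which functions satisfy this relaxed assumption? When do the resulting conditions, which involve only cones, contain true Lagrange multipliers? In general nothing can be said, since the assumption fixes only the sign of $F-c$ for one number $c$. We consider these questions for separable functions
$$F(x_1,\dots,x_m)=\Phi\big(f_1(x_1),\dots,f_m(x_m)\big), \tag{1}$$
and especially for sums $F=f_1+\dots+f_m$.

When all sublevel sets of a sum are convex, its structure is classical. Debreu and Koopmans [8] proved that if a sum of at least two nonconstant summands is quasiconvex on a product of finite-dimensional open convex sets, then the summands are continuous and at most one is nonconvex; see also [17]. They and Crouzeix and Lindberg [6] characterized quasiconvexity through one convexity index for each summand. Infinite-dimensional spaces are treated in [2], and star quasiconvex sums in [13]. The hypotheses of these works concern all levels. For two summands, one convex level gives neither convexity nor Lipschitz continuity of a summand (Example 3.3). Kuhn–Tucker rules for convex sets described by nonconvex functions were obtained in [14] for smooth data and in [9] for regular locally Lipschitz data. Both assume that the (sub)gradients of the active constraints do not vanish.

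We prove three groups of results.

- **Compositions.** If $\Phi$ is nondecreasing and one sublevel set of (1) is convex with nonempty interior, then this interior is produced by the usual composition rule of convex analysis after the $f_i$ are rescaled. No regularity is needed. There is also a version for nonmonotone upper semicontinuous $\Phi$, when the $f_i$ are continuous on whole spaces (Theorem 3.2). This is a converse, for disjoint variables, to the rule underlying disciplined convex and quasiconvex programming [1].
- **Sums.** For at least three continuous nonconstant summands and $\inf F<c<\sup F$, we give a necessary and sufficient condition for convexity of $\{F<c\}$ (Theorem 4.1). The convexity index is replaced by a measure on the levels of each summand. If, for instance, every summand maps onto $\mathbb R$, one convex sublevel set forces all summands but one to be convex. Theorem 4.5 gives a local conclusion for arbitrary, possibly nonmeasurable, summands under a condition on the normals.
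- **Optimality conditions.** For such sums, the Lipschitz, regularity and nondegeneracy assumptions of [9] hold automatically at each point of the convex level where at least two summands are not minimal. The conditions of [12] then take the classical Kuhn–Tucker form (Theorems 5.1 and 5.2).

We use a localized form of Debreu's least concave representation [7], built from the Arrow–Pratt comparison of scales [16]; see [5, 11] for the convexification of a single function. The passage from almost everywhere to everywhere one-sided differentiability in Theorem 4.1 follows a pattern known for composite functional equations [15].

Section 2 collects the tools. Compositions are studied in Section 3 and sums in Section 4. Section 5 deals with the mathematical programming problem.

## 2 Preliminaries

All spaces are real normed spaces. For any point $x$ we put $N(A,x)=\{x^*:\langle x^*,u-x\rangle\le0\ \forall u\in A\}$. For a function $F$ let
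$$L_F(\bar x)=\{F\le F(\bar x)\},\qquad L_F^<(\bar x)=\{F<F(\bar x)\}.$$
The star subdifferentials are $\partial^\nu F(\bar x)=N(L_F(\bar x),\bar x)$ and $\partial^\circledast F(\bar x)=N(L^<_F(\bar x),\bar x)$. If $\bar x$ is not a minimizer, the adjusted subdifferential $\partial^aF(\bar x)$ of [3] is the normal cone at $\bar x$ to
$$\{x\in L_F(\bar x):\operatorname{dist}(x,L_F^<(\bar x))\le \operatorname{dist}(\bar x,L_F^<(\bar x))\}.$$
The Clarke subdifferential [4] is denoted by $\partial$.

We often use the *segment principle*: if $C$ is open and convex, $u\in C$ and $v\in\operatorname{cl}C$, then $[u,v)\subseteq C$. Let $C\subseteq X\times Y$ be open and convex, with sections $C_y=\{x:(x,y)\in C\}$. If $C_y\ne\emptyset$, the principle shows that $(x,y)\in\operatorname{cl}C$ if and only if $x\in\operatorname{cl}C_y$. All nonempty sections have the same recession cone. In a product of $m$ spaces, the *$i$-sections* are obtained by fixing all blocks except the $i$-th. A family of sets is *nested* if any two members are comparable by inclusion.

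A *scale* on a linearly ordered set is an order isomorphism onto an open real interval. For scales $\alpha,\beta$ on subintervals of one ordered set, we write $\alpha\preceq\beta$ if $\beta\circ\alpha^{-1}$ is convex where it is defined.

Let $\kappa=dK$ be a signed Radon measure on an open real interval, where $K$ has locally bounded variation. It determines, up to an increasing affine map, the scale
$$h_\kappa(t)=\int_{t_0}^te^{-K(s)}\,ds .$$
The derivative of $h_{\kappa'}\circ h_\kappa^{-1}$ at $h_\kappa(t)$ is $e^{K(t)-K'(t)}$ for almost every $t$, where $\kappa'=dK'$. Hence
$$h_\kappa\preceq h_{\kappa'}\iff \kappa'\le\kappa\ \text{ on the common domain}. \tag{2}$$

**Proposition 2.1** *Let $\mathcal A$ be a family of scales on open subintervals of an open interval $J$. Call a scale $\beta$ on an open subinterval admissible if $\alpha\preceq\beta$ for all $\alpha\in\mathcal A$. Assume that some $\alpha_0\in\mathcal A$ and some admissible $\beta_0$ are defined on all of $J$. Then there is an admissible scale $h$ on $J$ with $h\preceq\beta$ for every admissible $\beta$. This least scale is unique up to an increasing affine map, and its restriction to an open subinterval is the least scale there.*

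**Proof.** Use $\beta_0$ as the coordinate on $J$. Each $\alpha\in\mathcal A$ is then concave and strictly increasing, so $\alpha=h_{\kappa_\alpha}$ with $\kappa_\alpha\ge0$. An admissible $\beta$ is a convex strictly increasing function of $\alpha_0$. It is therefore locally Lipschitz, and the logarithm of its right derivative is a difference of monotone functions. Thus $\beta=h_{\kappa_\beta}$, and $\kappa_\beta\le\kappa_\alpha$ on common domains by (2).

For a relatively compact Borel set $E\subseteq J$ put
$$\kappa(E)=\inf\sum_j\kappa_{\alpha_j}(E_j),$$
where the infimum runs over finite Borel partitions $(E_j)$ of $E$ and scales $\alpha_j\in\mathcal A$ with $E_j\subseteq\operatorname{dom}\alpha_j$. This set function is finitely additive and $0\le\kappa\le\kappa_{\alpha_0}$, so it is a Radon measure. We have $\kappa\le\kappa_\alpha$ on $\operatorname{dom}\alpha$ and $\kappa_\beta\le\kappa$ on $\operatorname{dom}\beta$. By (2), $h=h_\kappa$ is as required.

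Two least scales are convex functions of each other, hence affinely related. The last assertion holds because $h$ was compared with admissible scales on all subintervals. $\square$

A continuous convex function $q$ on an open convex set is called *least convex* if it has the following property: whenever $\beta$ is a scale on an open interval $I$ of values of $q$, and $\beta\circ q$ is convex on every segment contained in $q^{-1}(I)$, the function $\beta$ is convex.

The next result allows us to work with strict sublevel sets of sums.

**Proposition 2.2** *Let $F(x)=\sum_{i=1}^mf_i(x_i)$, $m\ge2$, where each $f_i$ is continuous and nonconstant on an open convex set. Let $\inf F<c<\sup F$. If $L=\{F\le c\}$ is convex, then $\{F<c\}=\operatorname{int}L$. In particular, $\{F<c\}$ is convex.*

**Proof.** Suppose that $x\in\operatorname{int}L$ and $F(x)=c$. At $x$, some summand is below its supremum, some summand is above its infimum, and each summand has at least one of these properties. So there are $i\ne j$ with $f_i(x_i)<\sup f_i$ and $f_j(x_j)>\inf f_j$. Fix the other blocks and put $u=f_i-f_i(x_i)$ and $w=f_j-f_j(x_j)$.

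Every small $\varepsilon>0$ is a value of $u$, so $\{w\le-\varepsilon\}$ is a section of $L$. Hence $W=\{w<0\}$ is open and convex. Choose $z_i,z_j$ with $0<u(z_i)\le-w(z_j)$, and let $x_i'$ be the last point of $[x_i,z_i]$ at which $u\le0$.

For $y$ near $x_j$ we have $w(y)\le0$, so $(x_i',y)\in L$. On the open segment from $(x_i',y)$ to $(z_i,z_j)$ we have $u>0$, and therefore $w<0$. Thus $y\in\operatorname{cl}W$. It follows that $x_j\in\operatorname{int}\operatorname{cl}W=W$, which is false. $\square$

## 3 Compositions with one convex sublevel set

We begin with a statement about convex sets alone.

**Theorem 3.1** *Let $C\subseteq X\times Y$ be nonempty, open and convex, with projections $P\subseteq X$ and $Q\subseteq Y$. Assume that the sections $C_y$ are nested. Then there are a least convex function $q:P\to\mathbb R$ and a continuous concave function $p:Q\to\mathbb R$ such that*
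$$C=\{(x,y)\in P\times Q:\ q(x)<p(y)\},$$
$$q(x)<q(x')\iff\text{some section contains $x$ but not $x'$}. \tag{3}$$
*If $C\ne P\times Q$, then $p\le\sup q$.*

**Proof.** If $C=P\times Q$, take $q=0$ and $p=1$. Otherwise, write $x\prec x'$ for the right side of (3). Since the sections are nested, $\prec$ is the strict part of a total preorder on $P$, and each section is a lower set for it. Let $T$ be the ordered set of equivalence classes, with its order topology, and let $f:P\to T$ be the quotient map. The set $T$ has more than one element.

*Step 1: properties of $f$.* Each set $\{f<t\}$ is a union of sections, so it is open and convex.

Let $x\prec x'$, say $x\in C_{y_0}$ and $x'\notin C_{y_0}$. Choose $y_1$ with $x'\in C_{y_1}$; then also $x\in C_{y_1}$. For small $\varepsilon>0$, the section at $y'=y_0-\varepsilon(y_1-y_0)$ contains $x$. Its closure does not contain $x'$, since otherwise the segment principle would give $(x',y_0)\in C$. Hence $f>f(x)$ near $x'$. So $f$ is continuous and $T$ is connected.

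Moreover, $[y_0,y_1]$ contains a point $y$ with $(x',y)\in\operatorname{bd}C$. For this point,
$$x\in C_y,\qquad x'\in\operatorname{bd}C_y. \tag{4}$$
The segment principle now gives
$$f(x)<f(x')\ \Longrightarrow\ f<f(x')\ \text{ on }[x,x'). \tag{5}$$
Consequently, along any segment $f$ is first strictly decreasing, then constant, then strictly increasing, where some of these parts may be absent. Since segments can be prolonged in $P$, the set $T$ has no largest element. Let $T^\circ$ be $T$ with its least element removed, if there is one.

*Step 2: the level of a section.* Let $y\in Q$. If $C_y=P$, put $g(y)=\infty$, a new largest element. Otherwise $C_y$ has a boundary point $x'\in P$, and we put $g(y)=f(x')$. Since $C_y$ is a lower set, continuity of $f$ and (5) give
$$C_y=\{f<g(y)\},\qquad P\cap\operatorname{cl}C_y=\{f\le g(y)\}.$$
Hence $\{g>f(x)\}=\{y:(x,y)\in C\}$ is open and convex, and $\{g<f(x)\}=\{y\in Q:(x,y)\notin\operatorname{cl}C\}$ is open. So $g:Q\to T\cup\{\infty\}$ is continuous. By (4), its values other than $\infty$ fill $T^\circ$.

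If $g(y)<g(y')$ and $x\in P\cap\operatorname{bd}C_y$, then $(x,y)\in\operatorname{cl}C$ and $(x,y')\in C$. Therefore $g>g(y)$ on $(y,y']$. Thus along any segment $g$ is first strictly increasing, then constant, then strictly decreasing.

*Step 3: a common scale.* Let $\mathcal A$ consist of the inverses of all strictly increasing paths $\theta\mapsto f(x+\theta v)$ defined on open real intervals. Define $\mathcal B$ in the same way from the paths $\sigma\mapsto g(y+\sigma w)$. Both families consist of scales on subintervals of $T^\circ$.

Let $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. Over their common domain, the inequality $\sigma>\beta(\alpha^{-1}(\theta))$ says that $(x+\theta v,y+\sigma w)\in C$. It defines a convex set, so $\alpha\preceq\beta$.

For $t<t'$ in $T^\circ$, join two points at which $f$ takes these values, and two points at which $g$ does. This gives a member of $\mathcal A$ and a member of $\mathcal B$ defined on all of $(t,t')$. Proposition 2.1 provides a least scale on $(t,t')$. After normalization at two fixed levels, these scales agree. They define a scale $h$ on $T^\circ$ with
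$$\alpha\preceq h\preceq\beta\qquad(\alpha\in\mathcal A,\ \beta\in\mathcal B).$$

*Step 4: conclusion.* Extend $h$ by its infimum at the least element of $T$, if there is one, and by its supremum at $\infty$. Put $q=h\circ f$ and $p=h\circ g$. These functions are continuous, a priori with extended real values.

Along a segment, $q$ is convex in the interior of each strictly monotone part. A convex function on a bounded interval is bounded below, so $\inf h$ is finite if $T$ has a least element. Thus $q$ is finite. Along each segment it is convex decreasing, then constant, then convex increasing, so it is convex. In the same way $p$ is finite and concave.

The formula for $C$, relation (3) and the bound $p\le\sup q$ hold by construction. Finally, if $\beta\circ q$ is convex on the segments in $q^{-1}(I)$, then $\beta\circ h$ is admissible for $\mathcal A$. Hence $h\preceq\beta\circ h$, which means that $\beta$ is convex. $\square$

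From now on $\Omega_i\subseteq X_i$ are nonempty open convex sets, $\Omega=\prod_i\Omega_i$, and $f_i:\Omega_i\to\mathbb R$.

**Theorem 3.2** *Let $m\ge2$, let $\Phi:\mathbb R^m\to\mathbb R$, and let $F$ be given by (1). Let $S$ be $\{F<c\}$ or $\{F\le c\}$. Assume that $S$ is convex with nonempty interior $C$, and let $P_i$ be the projections of $C$. In each of the two cases below, there are continuous convex functions $q_i:P_i\to\mathbb R$ and an open convex set $D\subseteq\mathbb R^m$ such that*
$$C=\Big\{x\in\prod_iP_i:\ q(x):=(q_1(x_1),\dots,q_m(x_m))\in D\Big\}. \tag{6}$$

(i) *$\Phi$ is nondecreasing in each variable and the $f_i$ are arbitrary. In this case $D-\mathbb R^m_+=D$. Each $q_i$ is least convex, satisfies (3) for the $i$-sections of $C$, and is a nondecreasing function of $f_i$.*

(ii) *$\Phi$ is upper semicontinuous, each $f_i$ is continuous on $\Omega_i=X_i$, and $S=\{F<c\}$. In this case, for each $i$, either $q_i$ is linear, or $q_i$ is a monotone function of $f_i$ and $D$ is stable under decreasing the $i$-th coordinate.*

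Conversely, every set of the form (6) with these properties is convex, by the usual composition rule.

**Proof.** (i) The $i$-sections of $S$ are preimages under $f_i$ of lower subsets of $\mathbb R$, so they are nested. A nonempty section of $C$ is the interior of the corresponding section of $S$ and is dense in it. So the $i$-sections of $C$ are nested too.

Apply Theorem 3.1 to the first block, with $y=(x_2,\dots,x_m)$, and put
$$C'=\{(r,y)\in\mathbb R\times Q:\ r<p(y)\}.$$
This set is open, convex and stable under decreasing $r$. For $x_1\in P_1$, we have $(x_1,y)\in C$ if and only if $(q_1(x_1),y)\in C'$.

Let $j\ne1$. Every nonempty $j$-section of $C$ is a $j$-section of $C'$. We claim that every nonempty $j$-section of $C'$ is a union of $j$-sections of $C$. This is clear if $C=P_1\times Q$ or if $r$ is a value of $q_1$. In the remaining case, $r<p(y)\le\sup q_1$ forces $r\le\inf q_1$. The section is then the union, over $x_1\in P_1$, of the corresponding sections of $C$.

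Unions of members of a nested family are nested. Hence the $j$-sections of $C'$ are nested, cover $P_j$, and define the same preorder as those of $C$. We can therefore treat the blocks one after another. The claim also shows that stability under decreasing an already treated coordinate is preserved. This proves (6).

If $q_i(u)<q_i(u')$, choose $z$ with $q_i(u)<q_i(z)<q_i(u')$. Some section of $C$ contains $u$ but not $z$. It lies in $\{q_i<q_i(z)\}$, so its closure misses $u'$. The corresponding section of $S$ contains $u$ but not $u'$, whence $f_i(u)<f_i(u')$. Thus $q_i$ is a nondecreasing function of $f_i$.

(ii) Here $S=C$. Each nonempty $i$-section $A$ is the preimage under $f_i$ of the interval $f_i(A)$.

Suppose that, for some $A$, the function $f_i$ takes values on both sides of this interval. Then $X_i\setminus A$ is disconnected. It is also a union of closed half-spaces, and half-spaces with linearly independent normals intersect. So all these half-spaces are defined by multiples of one functional $\ell_i\ne0$. Thus $A$, and hence every $i$-section, is invariant under $\ker\ell_i$. We take $q_i=\ell_i$ and pass to the quotient. This does not change the sections in the other blocks.

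Otherwise, every nonempty $i$-section is the preimage of a lower set or of an upper set. If one section is $X_i$, all nonempty sections are, because they have the same recession cone. Suppose that they are all proper. A section of lower type and one of upper type cannot meet. Indeed, they would cover $X_i$, so each would contain a half-space missed by the other, and their recession cones would differ. Sections at nearby values of the other blocks do meet. Hence the type is locally constant, and therefore constant.

So in all the remaining blocks the sections are nested and ordered by $f_i$ or by $-f_i$. The construction in (i) applies to these blocks. $\square$

With two blocks, the rescalings can be arbitrarily irregular even for a sum.

**Example 3.3** Let $\psi$ be an increasing homeomorphism of $\mathbb R$ and let $F(x_1,x_2)=\psi(x_1)-\psi(-x_2)$. Then $\{F<0\}$ is the half-plane $\{x_1+x_2<0\}$. If $\psi'=0$ almost everywhere, neither summand is convex, concave or Lipschitz on any interval.

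## 4 Sums with one convex sublevel set

Let $F(x)=\sum_{i=1}^mf_i(x_i)$. Until Theorem 4.5 we assume that $m\ge3$, that each $f_i$ is continuous and nonconstant, and that $\inf F<c<\sup F$. Put $a_i=\inf f_i$, $b_i=\sup f_i$ and
$$C=\{F<c\},\qquad H=\Big\{t\in\prod_i(a_i,b_i):\ \sum_it_i=c\Big\}.$$
We equip $H$ with $(m-1)$-dimensional Lebesgue measure. The $i$-th projections of $C$ and $H$ are
$$P_i=\Big\{f_i<c-\sum_{j\ne i}a_j\Big\},\qquad J_i=(a_i,b_i)\cap\Big(c-\sum_{j\ne i}b_j,\ c-\sum_{j\ne i}a_j\Big).$$
A scale on $J_i$ is extended to $\mathbb R$ by its infimum on the left and its supremum on the right.

We say that a signed Radon measure $\kappa$ on $J_i$ *convexifies* $f_i$ if $P_i$ is convex and $h_\kappa\circ f_i$ is finite and convex on $P_i$. The largest such measure, when it exists, is the *convexity measure* of $f_i$. For a $C^2$ function of one variable with nonvanishing derivative, its density at the level $f_i(u)$ is $f_i''(u)/f_i'(u)^2$. The index of [6, 8] corresponds to allowing only constant densities.

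**Theorem 4.1** *The set $C$ is convex if and only if there are measures $\kappa_i=k_i\,dt+\sigma_i$ on $J_i$, with $\sigma_i$ singular, such that*

(i) *$\kappa_i$ convexifies $f_i$;*

(ii) *$\sigma_i\ge0$, and $k_i$ is locally bounded below;*

(iii) *for almost every $t\in H$, either all $k_i(t_i)$ are nonnegative, or exactly one is negative, the others are positive, and*
$$\sum_{i=1}^m\frac1{k_i(t_i)}\le0 .$$

*If $C$ is convex, then the convexity measures exist and satisfy (i)–(iii).*

**Proof.** By the Cauchy–Schwarz inequality, the alternative in (iii) is equivalent to
$$\sum_ik_i(t_i)\,\xi_i^2\ge0\quad\text{whenever}\quad\sum_i\xi_i=0. \tag{7}$$
Given scales $h_i$ on $J_i$, we write $\varphi_i=h_i^{-1}$ and
$$B=\prod_ih_i(J_i),\qquad D_0=\Big\{r\in B:\ \sum_i\varphi_i(r_i)<c\Big\}.$$

*Step 1: reduction to real variables.* Let $C$ be convex, and take $q_i$ and $D$ from Theorem 3.2(i). Then $q_i=h_i\circ f_i$, where $h_i$ is nondecreasing. It is continuous, since it maps an interval onto an interval.

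The $i$-sections of $C$ are the sets $\{f_i<s\}$, where $s$ runs over an interval with endpoints $c-\sum_{j\ne i}b_j$ and $c-\sum_{j\ne i}a_j$. By (3), $h_i$ is strictly increasing on $J_i$ and constant to the left of $J_i$. A nonconstant convex function on an open convex set has no maximum, so $f_i<\sup J_i$ on $P_i$. Thus $h_i$ is a scale on $J_i$, extended as agreed, and $D_0=D\cap B$ is convex.

*Step 2: regularity of the scales.* Fix $\bar t\in H$. We study $h_1$ near $\bar t_1$; the other indices are treated alike. Freeze the coordinates beyond the third and put $c'=\bar t_1+\bar t_2+\bar t_3$. Near $(h_1(\bar t_1),h_3(\bar t_3))$ the function
$$G(r_1,r_3)=h_2\big(c'-\varphi_1(r_1)-\varphi_3(r_3)\big)$$
is concave, because $D_0$ is convex. It is strictly decreasing in $r_1$. Its right derivative $D_1^+G$ in $r_1$ lies between a forward and a backward difference quotient with a fixed step, and both quotients are continuous and negative.

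Hence there is $M>1$ such that, for all $(t,s)$ in a small square around $(\bar t_1,\bar t_2)$,
$$R(t,s):=\lim_{\varepsilon\downarrow0}\frac{h_2(s)-h_2(s-\varepsilon)}{h_1(t+\varepsilon)-h_1(t)}=-D_1^+G\big(h_1(t),h_3(c'-t-s)\big)\in[M^{-1},M]. \tag{8}$$
The third block is what allows $t$ and $s$ to vary independently.

By Lebesgue's theorem, $h_2$ has a finite derivative at some $s_0$ near $\bar t_2$. By (8), the right derivative $D^+h_1(t)=h_2'(s_0)/R(t,s_0)$ exists at every $t$ near $\bar t_1$. A continuous function with zero right derivative is constant, so $h_2'(s_0)>0$. Thus $D^+h_1$ lies between two positive constants, and $h_1$ is bi-Lipschitz near $\bar t_1$. By (8) again, the left derivative $D^-h_2$ exists near $\bar t_2$ and lies between two positive constants.

Put $K_1=-\log D^+h_1$. Concavity of $G$ in $r_1$ shows that, for each $u$ near $\bar t_1+\bar t_2$, the function
$$t\longmapsto\log R(t,u-t)=\log D^-h_2(u-t)+K_1(t)$$
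is nondecreasing on a fixed neighborhood of $\bar t_1$. Integrate in $u$ against a smooth probability density with small support. The first term becomes a smooth function of $t$. Hence, near $\bar t_1$, $K_1$ is the sum of a nondecreasing function and a smooth one.

Every point of $J_i$ is a coordinate of a point of $H$. Therefore $h_i=h_{\kappa_i}$, where $\kappa_i=dK_i$ satisfies (i) and (ii). If $\kappa$ also convexifies $f_i$, then $h_i\preceq h_\kappa$, since $q_i$ is least convex. So $\kappa\le\kappa_i$ by (2), and $\kappa_i$ is the convexity measure.

*Step 3: if $h_i=h_{\kappa_i}$ and (ii) holds, then $D_0$ is convex if and only if (iii) holds.* Near a boundary point of $D_0$ lying in $B$, the set $D_0$ is the strict hypograph of
$$\Gamma(r_1,\dots,r_{m-1})=h_m\Big(c-\sum_{i<m}\varphi_i(r_i)\Big).$$
By (ii), the $h_i$ are locally semiconcave and the $\varphi_i$ are locally semiconvex. All of them are increasing and locally bi-Lipschitz. Hence $\Gamma$ is locally semiconcave. Its distributional Hessian is a measure whose singular part is negative semidefinite and whose density is the almost everywhere defined Alexandrov Hessian $\Gamma''$ [10, Sections 6.3–6.4]. So $\Gamma$ is locally concave if and only if $\Gamma''\le0$ almost everywhere.

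For almost every $t\in H$, each $K_i$ has derivative $k_i(t_i)$ at $t_i$. At such a point $h_i$ and $\varphi_i$ have second-order expansions, with $\varphi_i''=k_i(t_i)(\varphi_i')^2$. Expanding the identity $\sum_{i<m}\varphi_i(r_i)+\varphi_m(\Gamma)=c$ in a direction $v$ gives
$$\varphi_m'\,\Gamma''[v,v]=-\sum_{i=1}^mk_i(t_i)\,\xi_i^2,\qquad \xi_i=\varphi_i'v_i\ \ (i<m),\qquad \xi_m=-\sum_{i<m}\xi_i .$$
The changes of variables preserve null sets. By (7), condition (iii) holds exactly when $D_0$ is convex near each of its boundary points in $B$.

Local convexity implies convexity, by the classical argument of Tietze and Nakajima. The set $D_0$ is connected, since any two of its points are joined through their coordinatewise minimum. The pairs $(r,r')$ with $[r,r']\subseteq D_0$ form a nonempty open subset of $D_0\times D_0$. This subset is also closed. Indeed, a limiting segment lies in $B\cap\operatorname{cl}D_0$, and its first point outside $D_0$ would contradict the segment principle in a neighborhood where $D_0$ is convex.

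Steps 1–3 prove necessity and the last assertion of the theorem.

*Step 4: sufficiency.* Assume (i)–(iii), and put $h_i=h_{\kappa_i}$ and $q_i=h_i\circ f_i$. By Step 3, $D_0$ is convex. As in Step 1, $f_i<\sup J_i\le b_i$ on $P_i$.

If $x\in C$, there is therefore $t\in H$ with $t_i>f_i(x_i)$ for all $i$. Decreasing $t$ slightly shows that $q(x)\in D_0-\mathbb R^m_+$. Conversely, let $x\in\prod_iP_i$ and $q(x)\le r\in D_0$. Then $f_i(x_i)\le\varphi_i(r_i)$ for all $i$, so $x\in C$. Thus (6) holds with $D=D_0-\mathbb R^m_+$, and $C$ is convex. $\square$

**Corollary 4.2** *Let $C$ be convex.*

(i) *If $(f_1(x_1),\dots,f_m(x_m))\in H$, then for large $\lambda$ each $e^{\lambda f_i}$ is convex near $x_i$. For all but at most one index, $f_i$ itself is convex near $x_i$.*

(ii) *If every $f_i$ maps onto $\mathbb R$, then all but at most one of the $f_i$ are convex.*

(iii) *If $a_i=0$ and $b_i=+\infty$ for all $i$, then for all but at most one index, $f_i$ is convex on $\{f_i<c/2\}$.*

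**Proof.** Suppose that $k_i\ge-\lambda$ almost everywhere on an open interval of levels, with $\lambda>0$. By (2), $e^{\lambda t}$ is a convex increasing function of $h_i(t)$ there. So $e^{\lambda f_i}$ is a convex increasing function of $q_i$ at these levels. If $k_i\ge0$, the same holds for $f_i$. By continuity, these statements extend to the level $a_i$ when it is attained and is the left endpoint of the interval.

Since $m\ge3$, the projection $H_{ij}$ of $H$ on two coordinates is open in $\mathbb R^2$. Taking $\xi=e_i-e_j$ in (7) and using Fubini's theorem, we get
$$k_i(s)+k_j(s')\ge0\quad\text{for almost every }(s,s')\in H_{ij}. \tag{9}$$
Call $s$ bad for $i$ if $\{k_i<0\}$ has positive measure in every neighborhood of $s$. By (9), $H_{ij}$ contains no pair consisting of a bad level for $i$ and a bad level for $j$. Together with Theorem 4.1(ii), this proves (i). In case (ii) we have $H_{ij}=\mathbb R^2$, and in case (iii) we have $H_{ij}\supseteq(0,c/2)^2$. $\square$

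The next two examples are not quasiconvex, so the criteria of [2, 6, 8] do not detect their convex sublevel sets.

**Example 4.3** *(Exactly one convex level.)* Put $w(t)=\max\{0,1-|t|\}$ and
$$k_1=-\frac1{3+w},\qquad k_2=k_3=\frac1{1+w}.$$
Let $f_i$ be the inverse of the scale $h_{k_i\,dt}$ on $\mathbb R$. It is a $C^2$ increasing map of an open interval onto $\mathbb R$. The maximum of $1/k_2(t_2)+1/k_3(t_3)$ subject to $t_2+t_3=s$ is $3+w(s)$. So condition (iii) reads $w(c-t)\le w(t)$ for all $t$. Hence $\{F<c\}$ is convex for $c=0$ and for no other real $c$.

**Example 4.4** *(All summands nonconvex.)* Let $m\ge3$, $c=1$ and $f_i=\phi$ for all $i$, where
$$\phi(u)=\begin{cases}u^2,&|u|\le1/\sqrt2,\\ 1-(\sqrt2-|u|)^2,&1/\sqrt2\le|u|\le\sqrt2,\\ 1+(|u|-\sqrt2)^2,&|u|\ge\sqrt2 .\end{cases}$$
Here $q_i(u)=|u|$. We have $1/k_i(t)=2t$ on $(0,\frac12)$ and $1/k_i(t)=-2(1-t)$ on $(\frac12,1)$. If one coordinate of $t\in H$ exceeds $\frac12$, then the others are below $\frac12$ and $\sum_i1/k_i(t_i)=0$. So $\{F<1\}$ is convex, and so is its closure $\{F\le1\}$. Every summand is strictly concave at the levels in $(\frac12,1)$. Thus the bound $c/2$ in Corollary 4.2(iii) is sharp.

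As in [8], continuity can be a conclusion instead of an assumption. With only one level, a geometric condition is needed. For example, if $f_i$ takes arbitrary values in $[-1,0]$ on a ball and the value $m$ outside it, then $\{F\le0\}$ is a product of balls.

**Theorem 4.5** *Let $m\ge3$, let $f_i:\Omega_i\to\mathbb R$ be arbitrary functions, and let $F$ be their sum. Assume that $S=\{F<c\}$ or $S=\{F\le c\}$ is convex with nonempty interior. Let $\bar x\in\Omega\cap\operatorname{bd}S$, and assume that every nonzero element of $N(S,\bar x)$ has all its $m$ components nonzero. Then $F(\bar x)=c$, each $f_i$ is Lipschitz near $\bar x_i$, and for all but at most one index, $f_i$ is convex near $\bar x_i$.*

**Proof.** Take $C=\operatorname{int}S$, $P_i$, $q_i$ and $D$ from Theorem 3.2(i). We have $\bar x_i\in P_i$, since otherwise separation would give a normal with only one nonzero component. Hence $\bar r=q(\bar x)$ lies in $\operatorname{bd}D$.

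Let $0\ne\mu\in N(D,\bar r)$ and $x_i^*\in\partial q_i(\bar x_i)$. Then $\mu\ge0$, and the functional $(\mu_ix_i^*)_i$ is negative on $C-\bar x$. It is thus a nonzero normal to $S$. By the hypothesis, $\mu_i>0$ and $0\notin\partial q_i(\bar x_i)$ for all $i$. In particular, $\bar r_i$ is interior to the range of $q_i$.

By closedness of the normal cone map, the unit normals to $D$ have positive components at all boundary points near $\bar r$. So no two distinct boundary points near $\bar r$ are comparable coordinatewise. For such a point $r$, every $j$ and small $\varepsilon>0$, it follows that
$$r-\varepsilon e_j\in D,\qquad r+\varepsilon e_j\notin\operatorname{cl}D. \tag{10}$$

For $s$ near $\bar r_i$, choose a value $\varphi_i(s)$ of $f_i$ on $\{q_i=s\}$. The function $\varphi_i$ is strictly increasing, and $\varphi_i(s-)\le f_i\le\varphi_i(s+)$ on $\{q_i=s\}$. For $r$ near $\bar r$, formula (6) gives
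$$r\in D\ \Rightarrow\ \sum_i\varphi_i(r_i+)\le c,\qquad r\notin\operatorname{cl}D\ \Rightarrow\ \sum_i\varphi_i(r_i-)\ge c. \tag{11}$$

Fix $r_1$ near $\bar r_1$. For $j\ge4$, fix a continuity point $r_j$ of $\varphi_j$ near $\bar r_j$. By (10), each $r_2$ near $\bar r_2$ determines an $r_3$ near $\bar r_3$ with $r\in\operatorname{bd}D$, and the map $r_2\mapsto r_3$ is injective. Monotone functions have only countably many jumps, so we can choose $r_2$ such that $\varphi_2$ is continuous at $r_2$ and $\varphi_3$ is continuous at $r_3$.

Apply (11) to $r-\varepsilon e_2$ and $r+\varepsilon e_2$, and let $\varepsilon\downarrow0$. We obtain $\varphi_1(r_1+)\le\varphi_1(r_1-)$. Hence $\varphi_1$ is continuous near $\bar r_1$, and $f_1=\varphi_1\circ q_1$ near $\bar x_1$. The same holds for the other indices.

Thus $F$ is continuous near $\bar x$, and $F(\bar x)=c$. Since $0\notin\partial q_i(\bar x_i)$, no $\bar x_i$ is a local extremum of $f_i$. Replace the $\Omega_i$ by small open balls around the $\bar x_i$, and apply Corollary 4.2(i), using Proposition 2.2 if $S=\{F\le c\}$. The Lipschitz property follows because continuous convex functions are locally Lipschitz. $\square$

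## 5 Optimality conditions for the mathematical programming problem

Let $\Omega$ be an open convex subset of $X$. We call $F:\Omega\to\mathbb R$ a *proper sum at* $\bar x$ if, for some decomposition $\Omega=\Omega_1\times\dots\times\Omega_m$ with $m\ge3$:

- $F$ is a sum of continuous nonconstant functions $f_i(x_i)$;
- $\bar x$ does not maximize $F$;
- for at least two indices, $\bar x_i$ does not minimize $f_i$.

**Theorem 5.1** *Let $F$ be a proper sum at $\bar x$, and let $L_F^<(\bar x)$ or $L_F(\bar x)$ be convex. Then $F$ is Lipschitz near $\bar x$ and Clarke regular at $\bar x$, and*
$$0\notin\partial F(\bar x)=\prod_i\partial f_i(\bar x_i),\qquad \partial^\circledast F(\bar x)=\partial^aF(\bar x)=\mathbb R_+\partial F(\bar x).$$
*If $L_F(\bar x)$ is convex, this cone also equals $\partial^\nu F(\bar x)$. In both cases, for $x\in\Omega$,*
$$F(x)<F(\bar x)\ \Longrightarrow\ F'(\bar x;x-\bar x)<0. \tag{12}$$

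**Proof.** Put $c=F(\bar x)$ and $\bar t_i=f_i(\bar x_i)$. We may assume that $\bar t_1>a_1$ and $\bar t_2>a_2$. By Proposition 2.2, $C=L_F^<(\bar x)$ is convex in both cases, so Theorem 4.1 applies.

For every $i$, some other block is not minimal, whence $\bar x_i\in P_i$ and $\bar t_i<\sup J_i\le b_i$. It follows that $\bar t_i>c-\sum_{j\ne i}b_j$. So either $\bar t_i\in J_i$, or $\bar t_i=a_i=\inf J_i$.

In the first case $k_i$ is bounded below near $\bar t_i$. In the second case $i\ne1,2$. By adjusting the second coordinate, we see that $H_{i1}$ contains $(a_i,a_i+\varepsilon)\times(\bar t_1-\varepsilon,\bar t_1+\varepsilon)$ for small $\varepsilon$. Then (9) shows that $k_i$ is essentially bounded below on $(a_i,a_i+\varepsilon)$.

As in the proof of Corollary 4.2, each $e^{\lambda f_i}$ is therefore convex near $\bar x_i$ for large $\lambda$. The chain and sum rules for regular functions [4, Section 2.3] give the Lipschitz property, regularity and the product formula. The point $\bar x_1$ does not minimize $q_1$, so it is not a local minimizer of $f_1$. The convex function $e^{\lambda f_1}$ then has a negative directional derivative at $\bar x_1$. Hence $0\notin\partial F(\bar x)$ and $\bar x\in\operatorname{cl}C$.

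By the segment principle,
$$\{v:F'(\bar x;v)<0\}\subseteq\mathbb R_+(C-\bar x)\subseteq\{v:F'(\bar x;v)\le0\}.$$
The first set is nonempty, so it is dense in the last. Since $\partial F(\bar x)$ is convex, weak\* compact and does not contain $0$, taking polars gives $\partial^\circledast F(\bar x)=\mathbb R_+\partial F(\bar x)$. The adjusted sublevel set lies between $C$ and $\operatorname{cl}C$. So does $L_F(\bar x)$ when it is convex, by Proposition 2.2. This proves the other equalities.

Finally, each element of $\partial F(\bar x)$ is a nonzero normal to the open set $C$, so it is negative on $C-\bar x$. Since $F'(\bar x;\cdot)$ is the maximum of these functionals, (12) follows. $\square$

Consider now the problem
$$\text{minimize } g_0(x)\quad\text{subject to}\quad x\in\Omega,\quad g_1(x)\le0,\ \dots,\ g_n(x)\le0, \tag{13}$$
where all the functions are continuous on $\Omega$. For a feasible point $\bar x$ put $I=\{l\ge1:g_l(\bar x)=0\}$.

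**Theorem 5.2** *Let $\bar x$ be feasible for (13). Assume that*

(i) *each $g_l$ with $l\in I\cup\{0\}$ is either convex or a proper sum at $\bar x$;*

(ii) *$L^<_{g_0}(\bar x)$ and the sets $\{g_l\le0\}$, $l\in I$, are convex;*

(iii) *some $z\in\Omega$ satisfies $g_l(z)<0$ for all $l\in I$.*

*Then the functions in (i) are Lipschitz near $\bar x$. The point $\bar x$ is a global solution of (13) if and only if there are $\lambda_l\ge0$, $l\in I$, such that*
$$0\in\partial g_0(\bar x)+\sum_{l\in I}\lambda_l\,\partial g_l(\bar x). \tag{14}$$

**Proof.** By Theorem 5.1, or by convexity, each function in (i) is Lipschitz near $\bar x$, is regular at $\bar x$ and satisfies (12).

Let $\bar x$ be a solution. Then no direction $v$ has $g_l'(\bar x;v)<0$ for all $l\in I\cup\{0\}$. By the theorem of the alternative for convex inequalities, there are $\lambda_l\ge0$, not all zero, with
$$\sum_{l\in I\cup\{0\}}\lambda_l\,g_l'(\bar x;v)\ge0\qquad\text{for all }v .$$
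Taking $v=z-\bar x$ and using (12), we see that $\lambda_0>0$. Division by $\lambda_0$ and the sum rule for continuous sublinear functions give (14).

Conversely, let (14) hold and let $x$ be feasible. By (ii), $g_l'(\bar x;x-\bar x)\le0$ for $l\in I$. Hence $g_0'(\bar x;x-\bar x)\ge0$, and (12) gives $g_0(x)\ge g_0(\bar x)$. $\square$

In Theorem 4.1 of [12] the multipliers act on cones, so their sizes carry no information. In (14) they act on bounded subdifferentials, and on gradients when the data are differentiable. The last example shows that both counts in the definition of a proper sum are needed.

**Example 5.3** (a) Minimize $-x_1-x_2$ subject to $x_1^3+x_2^3\le0$. The feasible set is a half-plane, the Slater condition holds, and the origin is a solution. The gradient of the constraint vanishes there, so (14) fails. Here there are only two summands.

(b) Minimize $-x_1$ subject to $\sum_i\phi(x_i)\le1$, with $m\ge3$ and $\phi$ as in Example 4.4. The feasible set is convex, the Slater condition holds, and the solution is $(\sqrt2,0,\dots,0)$. The gradient of the constraint again vanishes, so (14) fails. Here only one summand is not minimal.
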